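# The size of goodness of fit tests on the intersection of their local hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness of fit (GOF) tests based on order statistics are union-intersection tests, with one local hypothesis on the distribution of each order statistic. Their global level, however, is computed for an i.i.d. sample. We determine their size on the whole intersection of the local hypotheses, exactly and for all sample sizes and critical values. For the test with equal local levels, size $\alpha$ requires a local level asymptotic to $\alpha/(\pi\sqrt{n\log n})$, and one-sided local hypotheses cost a further factor $e$. We then prescribe the joint distribution of any $k+1$ consecutive order statistics and find the asymptotic size of higher criticism (HC) and equal local levels tests for every $k=o(n)$. With the usual calibration, the size has a phase transition at $k\asymp n/((\log n)^2\log\log n)$, below which it tends to one.

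## 1. Introduction

Let $X_1,\ldots,X_n$ be $[0,1]$-valued random variables, not necessarily independent, with order statistics $X_{1:n}\le\cdots\le X_{n:n}$. For non-decreasing vectors $c,\tilde c\in[0,1]^n$, consider the one-sided GOF test
$$\varphi=1\quad\text{iff}\quad X_{i:n}\le c_i\ \text{ for some } i$$
and the two-sided GOF test
$$\tilde\varphi=1\quad\text{iff}\quad X_{i:n}\le c_i\ \text{ or }\ X_{i:n}\ge\tilde c_i\ \text{ for some } i.$$
Let $U_{1:n},\ldots,U_{n:n}$ be the order statistics of an i.i.d. uniform sample, and put
$$F_i(t)=\mathbb P(U_{i:n}\le t),\qquad b_i(t)=\binom ni t^i(1-t)^{n-i}.$$
The standard normal density and upper tail are denoted by $\phi$ and $\bar\Phi$.

Section 1.1 poses the question, Section 1.2 describes the answer for equal local levels, and Section 1.3 discusses earlier work.

### 1.1. Local hypotheses and their intersection

Gontscharuk, Landwehr and Finner [7] describe these tests through the local hypotheses
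$$H_i^{\le}:\ \mathbb P(X_{i:n}\le t)\le F_i(t)\ \text{ for all }t,\qquad H_i^{=}:\ \mathbb P(X_{i:n}\le t)=F_i(t)\ \text{ for all }t.$$
They call $\alpha_{i,n}=F_i(c_i)$ the *local levels* of $\varphi$. For $\tilde\varphi$ one adds $1-F_i(\tilde c_i)$. They observe that the i.i.d. null hypothesis is contained in the intersection of the local hypotheses.

Without the i.i.d. assumption, this inclusion is far from an equality. The intersection of the $H_i^=$ says only that, for each $t$, the number of observations in $[0,t]$ is binomial with parameters $n$ and $t$. It contains, for instance, the law given by $X_{i:n}=F_i^{-1}(U)$ with a single uniform $U$. We therefore ask: *what is the size of the union-intersection test on the intersection hypothesis itself?*

Let $\mathcal P_\le$ be the set of laws satisfying all $H_i^\le$. For $0\le k<n$, let $\mathcal P_k$ be the set of laws with
$$(X_{i:n},\ldots,X_{i+k:n})\overset d=(U_{i:n},\ldots,U_{i+k:n}),\qquad i=1,\ldots,n-k.$$
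Then $\mathcal P_\le\supseteq\mathcal P_0\supseteq\cdots\supseteq\mathcal P_{n-1}$. The set $\mathcal P_0$ is the intersection of the $H_i^=$, and on $\mathcal P_{n-1}$ the order statistics have their i.i.d. law. We write $s_\le$ and $s_k$ for the suprema of the rejection probability over these sets.

### 1.2. Tests with equal local levels

The test whose local levels all equal some $\alpha_n^{\rm loc}$ goes back to Berk and Jones [2]. For i.i.d. samples it has asymptotic level $\alpha$ iff
$$\alpha_n^{\rm loc}\sim\frac{-\log(1-\alpha)}{2\log n\,\log\log n},\tag{1.1}$$
see Lemma 5.1 in [7] and [6]. Bonferroni's inequality allows $\alpha/n$. We show that the correct rate on $\mathcal P_\le$, and on $\mathcal P_k$ for fixed $k$, lies between the two:
$$\alpha_n^{\rm loc}\sim\frac{\alpha}{\pi\gamma\sqrt{n\log n}},\qquad 
\gamma=\begin{cases}e&\text{on }\mathcal P_\le,\\ \gamma_k:=e^{-k}k^k/k!&\text{on }\mathcal P_k.\end{cases}$$
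Here $\gamma_0=1$. The factor $e$ shows that, for large $n$, no least favourable law in $\mathcal P_\le$ satisfies the local hypotheses with equality. We also show that the calibration (1.1) can fail completely even when the prescribed blocks have length almost $n/(\log n)^2$.

### 1.3. Bonferroni-type bounds and prescribed marginals

Our upper bounds on $\mathcal P_k$ are improved Bonferroni inequalities of the kind due to Hunter [10], Worsley [17] and Hoover [9]. The decomposition by the last crossing is also used, for i.i.d. samples, by Li and Siegmund [13]. The main task here is to show that laws with the prescribed marginals attain these bounds.

Hommel [8] treats tests based on ordered $p$-values when only the distributions of the single observations are known. The construction for Theorem 2.1 is of the type familiar from that problem. Laws of order statistics with given marginals are studied in [12] and [3]. For $n=2$, the one-sided part of Theorem 2.2 amounts to a sharp bound for a bivariate distribution function with ordered marginals, for which see [1].

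Our duality lemma is a form of the max-flow min-cut theorem of Ford and Fulkerson [5], who also introduced the use of an uppermost path in planar networks. A version for measurable spaces is due to Lovász [14]. To our knowledge, the sizes below have not been determined before for general $n$.

### 1.4. Outline of the paper

Section 2 gives the exact sizes, and Section 3 expresses $s_0$ through local levels. Section 4 contains the asymptotic results and Section 5 two finite-sample examples. Section 6 lists open questions. Proofs are in Appendices A and B.

## 2. Exact sizes on the intersection hypotheses

**Theorem 2.1 (One-sided local hypotheses).** *Let $D_0=0$ and $D_i=\min_{1\le j\le i}\{D_{j-1}+F_j(c_i)\}$. Then*
$$s_\le(\varphi)=\min\{1,D_n\}.$$

Equivalently, $D_n$ is the least total cost of a partition of the ranks into intervals, where $[j,i]$ costs $F_j(c_i)$.

For $\mathcal P_0$, define
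$$B(c)=\sum_{i=1}^n b_i(c_i),\qquad \tilde B(\tilde c)=\sum_{i=1}^n b_{i-1}(\tilde c_i).$$
Let $B^*(c)=\min_{a\ge c}B(a)$ and $\tilde B^*(\tilde c)=\min_{\tilde a\le\tilde c}\tilde B(\tilde a)$, both minima being over non-decreasing vectors in $[0,1]^n$.

**Theorem 2.2 (Two-sided local hypotheses).** *For all critical values,*
$$s_0(\varphi)=B^*(c),\qquad s_0(\tilde\varphi)=\min\{1,\,B^*(c)+\tilde B^*(\tilde c)\}.$$
*If $B^*(c)\le1/2$, then $B^*(c)=B(c)$, and likewise for $\tilde B^*$. Hence, for $\alpha\le1/2$, the test $\tilde\varphi$ has level $\alpha$ on $\mathcal P_0$ iff*
$$\sum_{i=1}^n\binom ni c_i^{\,i}(1-c_i)^{n-i}+\sum_{i=1}^n\binom n{i-1}\tilde c_i^{\,i-1}(1-\tilde c_i)^{n-i+1}\le\alpha,$$
*and the left-hand side is then its size. For $\varphi$, omit the second sum.*

The result for $k\ge1$ needs some terminology. Let $W_0,\ldots,W_m$ be random vectors with $W_0$ constant, and let $R_1,\ldots,R_m$ be Borel sets. A *cut* is a sequence of Borel sets $A_j\supseteq R_j$, with $A_0=\varnothing$. Its *cost* is the expected number of entries,
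$$C(A)=\sum_{j=1}^m\mathbb P(W_{j-1}\notin A_{j-1},\,W_j\in A_j).$$

**Theorem 2.3 (Prescribed blocks).** *Let $1\le k<n$ and $W_j=(U_{j:n},\ldots,U_{j+k-1:n})$ for $1\le j\le n-k+1$. Let $R_j\subseteq\mathbb R^k$ be the set on which some coordinate of this block leads to rejection. Then, for one-sided and two-sided tests,*
$$s_k=\inf_A C(A).$$

## 3. Sizes in terms of local levels

By Theorem 2.2, rank $i$ uses up $b_i(c_i)$ of the global level, where Bonferroni's inequality would charge $\alpha_{i,n}$. The ratio can be estimated from the local level alone. Put $v_i=i(n-i)/n$.

**Theorem 3.1 (Weighted Bonferroni inequality).** *We have $b_n(c_n)=\alpha_{n,n}$. For $i<n$ and $0<\alpha_{i,n}\le1/2$,*
$$\frac{y_i}{1+y_i}\le\frac{b_i(c_i)}{\alpha_{i,n}}\le w_i,$$
*where*
$$y_i=\sqrt{\frac{\log(1/(2\alpha_{i,n}))}{v_i}},\qquad w_i=\min\Big\{1,\sqrt{\frac{2\log(1/\alpha_{i,n})}{v_i}}\Big\}.$$
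*Consequently, if all local levels are at most $1/4$ and $w_n=1$, then*
$$\min\Big\{\frac12,\ \frac13\sum_{i=1}^n w_i\alpha_{i,n}\Big\}\le s_0(\varphi)\le\sum_{i=1}^n w_i\alpha_{i,n}.$$

Since $\sum_{i<n}v_i^{-1/2}\le\pi\sqrt n$, the one-sided test with all local levels equal to $\eta\le1/2$ satisfies
$$s_0\le\eta\Big(1+\pi\sqrt{2n\log(1/\eta)}\Big)\qquad\text{for every }n.\tag{3.1}$$
By Corollary 4.1 below, calibration by (3.1) is asymptotically exact.

## 4. Asymptotic sizes of HC tests and tests with equal local levels

Put $\nu=n+1$ and $\sigma_i^2=i(\nu-i)/\nu$. Let $z=z_n\to\infty$ with $z=O(\sqrt{\log n})$, and call a rank $i$ *extreme* if $\min\{i,\nu-i\}\le z^8$. A sequence of tests is *regular with threshold $z$* if

* **(R1)** the sum of $F_i(c_i)$ over the extreme ranks tends to zero;
* **(R2)** $(i-\nu c_i)/\sigma_i=z+o(1/z)$ uniformly over the other ranks.

For two-sided tests we also require $\tilde c_i=1-c_{\nu-i}$. Let $\kappa=1$ for one-sided and $\kappa=2$ for two-sided tests.

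**Lemma 4.1.** *The following tests are regular with threshold $z$:*

1. *the test with equal local levels $\alpha_n^{\rm loc}=\kappa\bar\Phi(z)$, given by $F_i(c_i)=\bar\Phi(z)$;*
2. *the HC test with critical value $z$, given by the solution $c_i<i/n$ of $i-nc_i=z\sqrt{nc_i(1-c_i)}$.*

**Theorem 4.1 (Asymptotic size).** *For regular tests and every sequence $0\le k=k_n=o(n)$,*
$$s_k=\min\Big\{1,\ 2\big(1-e^{-\kappa z\phi(z)(\log n)/2}\big)+\kappa\pi\gamma_k\sqrt n\,\phi(z)\Big\}+o(1).\tag{4.1}$$
*For regular one-sided tests,*
$$s_\le=\min\{1,\ e\pi\sqrt n\,\phi(z)\}+o(1).\tag{4.2}$$

The first summand in (4.1) comes from the two tails of the sample, which alone determine the asymptotic i.i.d. level. The second comes from the central ranks.

**Corollary 4.1 (Correct calibration).** *Let $0<\alpha<1$ and $k=o\big(n/((\log n)^2\log\log n)\big)$. The one- or two-sided test with equal local levels has $s_k\to\alpha$ iff*
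$$\alpha_n^{\rm loc}\sim\frac{\alpha}{\pi\gamma_k\sqrt{n\log(n/(k+1))}}.$$
*The HC test with critical value $z>0$ has $s_k\to\alpha$ iff*
$$z^2=\log\frac{\pi\kappa^2\gamma_k^2\,n}{2\alpha^2}+o(1).$$
*For one-sided tests and $s_\le$, put $k=0$ and replace $\gamma_k$ by $e$.*

The usual asymptotic calibration for i.i.d. samples is
$$\kappa z\phi(z)\log n\to-\log(1-\alpha).\tag{4.3}$$
This is equivalent to (1.1) for equal local levels, and it holds for the asymptotic HC critical values in Section 2 of [7].

**Corollary 4.2 (Phase transition).** *Consider regular tests satisfying (4.3). If $k=o(n)$ and*
$$k(\log n)^2(\log\log n)/n\to\beta\in[0,\infty],$$
*then*
$$s_k\to\min\Big\{1,\ 2\big(1-\sqrt{1-\alpha}\big)+\frac12\sqrt{\frac\pi\beta}\,\log\frac1{1-\alpha}\Big\}.$$

For $\beta=0$ the limit is one. For $\beta=\infty$ it still exceeds $\alpha$ slightly, because rejections in the two tails can be made disjoint.

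The Kolmogorov–Smirnov test with a fixed critical value has central local levels bounded away from zero, cf. Section 1.2 in [7]. For such tests no $k=o(n)$ suffices.

**Theorem 4.2.** *Suppose that, for some $\delta>0$, the local levels are at least $\delta$ on an interval of at least $\delta n$ ranks. Then $s_k\to1$ whenever $k=o(n)$.*

## 5. Two examples in the finite case

For $n=1000$ and $\alpha=0.05$, the one-sided i.i.d. calibration is $\alpha_n^{\rm loc}=0.00122$, see Section 6 in [7]. Here $y_i>0.155$ for all $i<n$, so Theorems 2.2 and 3.1 give $s_0>0.16$. By (3.1), the local level $0.000117$ is valid on $\mathcal P_0$, compared with Bonferroni's $0.00005$.

The Simes test, with $c_i=i\alpha/n$, is much less affected. Cauchy's form of Abel's binomial identity gives
$$B(c)=\sum_{j=1}^n\frac{n!}{(n-j)!}\Big(\frac\alpha n\Big)^j\le\frac\alpha{1-\alpha}.$$
For $\alpha\le1/3$, this sum is its exact size on $\mathcal P_0$.

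## 6. Concluding remarks

The logarithmic rate (1.1) depends on the joint distribution of distant order statistics. The marginals and the ordering give the rate $(n\log n)^{-1/2}$, and blocks of fixed length improve only the constant.

Theorem 4.1 does not cover $k$ proportional to $n$, although Theorem 2.3 applies there. It would also be interesting to know the size when all bivariate marginals of the order statistics are prescribed. Finally, our least favourable laws on $\mathcal P_k$ come from duality, and we have no explicit description of them.

## Appendix A: Proofs of Sections 2 and 3

**Proof of Theorem 2.1.** A rejection at a rank in $[j,i]$ implies $X_{j:n}\le c_i$. Summing over an optimal partition gives $s_\le\le D_n$.

The sequence $D_i$ is non-decreasing because $c$ is. Put $p_l=\min\{D_l,1\}-\min\{D_{l-1},1\}$. With probability $p_l$, place $l$ observations at $c_l$ and the others at $1$. With the remaining probability, place all at $1$. The test then rejects with probability at least $\min\{1,D_n\}$.

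To check $H_j^\le$, let $t<1$. If $t<c_j$, then $\mathbb P(X_{j:n}\le t)=0$. Otherwise let $i$ be the largest rank with $c_i\le t$. Then
$$\mathbb P(X_{j:n}\le t)=\sum_{l=j}^ip_l\le D_i-D_{j-1}\le F_j(c_i)\le F_j(t).\qquad\square$$

**Lemma A.1.** *Among all sequences $W'$ with $(W'_{j-1},W'_j)\overset d=(W_{j-1},W_j)$ for all $j$, the maximum of $\mathbb P(W'_j\in R_j\text{ for some }j)$ equals $\inf_AC(A)$.*

**Proof.** A sequence that visits some $R_j$ enters every cut, which gives the upper bound.

For the converse, call functions $f_j=f_j(W_{j-1},W_j)\in[0,1]$ a *flow* if
$$\mathbb E[f_{j+1}\mid W_j]\le 1_{R_j^c}(W_j)\,\mathbb E[f_j\mid W_j],\qquad 1\le j<m.$$
Its value is $\sum_j\mathbb E[f_j1_{R_j}(W_j)]$.

We first realize a flow by a sequence $W'$. Let $Q_j$ be the law of $(W_{j-1},W_j,M_j)$, where the mark $M_j$ is conditionally Bernoulli with parameter $f_j$. Start with $(W_0',W_1',M_1')\sim Q_1$, and suppose that $(W'_{j-1},W'_j,M'_j)\sim Q_j$. If $M'_j=0$, put $M'_{j+1}=0$. Otherwise put $M'_{j+1}=1$ with probability $\mathbb E[f_{j+1}\mid W_j]/\mathbb E[f_j\mid W_j]$, evaluated at $W'_j$. Then $(W'_j,M'_{j+1})$ has its marginal law under $Q_{j+1}$, and we draw $W'_{j+1}$ from the corresponding conditional law.

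The marks are non-increasing and vanish after a visit to any $R_j$. Thus the events $\{M'_j=1,\,W'_j\in R_j\}$ are disjoint, and the probability of a visit is at least the value of the flow.

Now take bounded $u_j=u_j(W_j)\ge0$ with $u_0=u_m=0$. Put $\hat u_j=1_{R_j}+1_{R_j^c}u_j$ and
$$L(f,u)=\sum_{j=1}^m\mathbb E[f_j(\hat u_j-u_{j-1})].$$
Then $\inf_uL(f,u)$ is the value of $f$ if $f$ is a flow, and $-\infty$ otherwise. The set $\{0\le f_j\le1\}$ is convex and weakly compact in $L^2$, and $L$ is affine and continuous in each argument. By the minimax theorem [15], the largest value of a flow is
$$\inf_u\max_fL(f,u)=\inf_u\sum_j\mathbb E(\hat u_j-u_{j-1})_+ .$$
With $h_j=\min\{\hat u_j,1\}$ and $h_0=0$, we have $h_j\ge\min\{u_j,1\}$. Therefore
$$(\hat u_j-u_{j-1})_+\ge(h_j-h_{j-1})_+=\int_0^1 1\{h_{j-1}\le t<h_j\}\,dt .$$
For each $t\in(0,1)$ the sets $\{h_j>t\}$ form a cut. Hence the largest value is at least $\inf_AC(A)$. $\square$

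**Proof of Theorem 2.3.** In a sequence $W'$ as in Lemma A.1, consecutive blocks are almost surely ordered and agree on their overlap. Such sequences therefore correspond exactly to the laws of the order statistics in $\mathcal P_k$. $\square$

**Proof of Theorem 2.2.** It suffices to treat $\tilde\varphi$. The one-sided case corresponds to $\tilde c_i=1$, and $B^*(c)\le B(1,\ldots,1)=1$.

*Upper bound.* If $i$ is the largest rank with $X_{i:n}\le a_i$, then exactly $i$ observations lie in $[0,a_i]$. On $\mathcal P_0$ this has probability $b_i(a_i)$, so
$$\mathbb P(X_{i:n}\le a_i\text{ for some }i)\le B(a).\tag{A.1}$$
Minimizing over $a\ge c$ and treating the other side by reflection gives $s_0\le B^*+\tilde B^*$.

*Lower bound.* Take a grid $0=t_0<\cdots<t_m=1$ of mesh $h$. Let $W_j$ count the points of the i.i.d. uniform sample in $[0,t_j]$, and put
$$R_j=\{i\ge1:t_j\le c_i\}\cup\{i<n:t_j\ge\tilde c_{i+1}\}.$$
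Given $W'$ as in Lemma A.1, place $W'_j-W'_{j-1}$ independent uniform points in the $j$th cell. The law of the count in $[0,t]$ depends on the law of one consecutive pair only, so this sample belongs to $\mathcal P_0$. A visit to $R_j$ implies rejection. Hence $s_0\ge\inf_AC(A)$.

Call a path from $0$ to $n$ *simple* if its increments are $0$ or $1$. The path $W$ is simple with probability at least $1-n^2h$. Fix a cut with $C(A)<1-n^2h$. Then some simple path avoids $A$. The simple paths avoiding $A$ are closed under pointwise maxima and minima, so there is a highest one, $\overline w$, and a lowest one, $\underline w$.

Let $w$ be any simple path, and consider a maximal interval on which $w>\overline w$. At both adjacent indices $w=\overline w$, so $w$ is outside $A$ there. Within the interval, $w$ must visit $A$, since otherwise inserting this piece into $\overline w$ would give a higher path avoiding $A$. The same argument applies below $\underline w$. Thus $w$ enters $A$ at least once during each excursion above $\overline w$ or below $\underline w$.

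Let $a_i$ be the first grid time at which $\overline w=i$, and $\tilde a_i$ the last at which $\underline w=i-1$. Then $a\ge c$ and $\tilde a\le\tilde c$. If $w=i$ at $a_i$ and at the preceding grid time, an upper excursion ends there. If $w=i-1$ at $\tilde a_i$ and at the next grid time, a lower excursion begins there. These excursions are distinct for distinct $i$. A given cell contains a sample point with probability at most $nh$, so
$$C(A)\ge B(a)+\tilde B(\tilde a)-2n(n^2+n)h .$$
Letting $h\to0$ gives $s_0\ge\min\{1,B^*+\tilde B^*\}$.

*Closed form.* Let $a$ attain $B^*(c)\le1/2$. By (A.1), $F_i(a_i)\le1/2$. A binomial law with integer mean has that mean as a median [11], so $F_i(i/n)\ge1/2$ and $a_i\le i/n$. Since $b_i$ increases on $[0,i/n]$, we get $B(a)\ge B(c)$. The claim for $\tilde B^*$ follows by reflection. $\square$

**Proof of Theorem 3.1.** Fix $i<n$. Let $N$ be binomial with parameters $n$ and $p=e^{-t}$, and regard $r=b_i(p)/F_i(p)$ and $\ell=-\log F_i(p)$ as functions of $t\ge0$. We use $pF_i'(p)=ib_i(p)$ and
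$$\mathbb E(N-i)_+=i(1-p)b_i(p)-(i-np)F_i(p).\tag{A.2}$$
Differentiation gives
$$\ell'=ir,\qquad r'=\frac{r\,\mathbb E(N-i)_+}{(1-p)F_i(p)}\ge0 .$$
Let $N^-$ count the successes in the first $n-1$ trials. Its law is log-concave, so its hazard rate increases, and
$$\mathbb E(N-i)_+\le\sum_{j\ge i}\mathbb P(N^-\ge j)\le\frac{\mathbb P(N^-\ge i)^2}{\mathbb P(N^-=i)}\le\frac{n(1-p)F_i(p)^2}{(n-i)b_i(p)} .$$
Hence $r'\le n/(n-i)$ and $(r^2/2)'\le\ell'/v_i$. Both $r$ and $\ell$ vanish at $t=0$, and $r\le 1$. This proves the upper bound.

Now let $F_i(p)\le1/2$, so that $p\le i/n$. Nonnegativity of (A.2) gives $r\ge(i-np)/(i(1-p))$, which rearranges to
$$\frac i{np}-1\le\Big(1-\frac in\Big)\frac r{1-r}.$$
Since $r$ increases in $t$ and $F_i(i/n)\ge1/2$,
$$\ell-\log2\le ir\log\frac i{np}\le\frac{v_ir^2}{1-r}.$$
For $p=c_i$ this yields $r\ge y_i/(1+y_i)$. If $\alpha_{i,n}\le1/4$, then $y_i\ge w_i/2$ and hence $r\ge w_i/3$. The last assertion follows from Theorem 2.2. $\square$

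## Appendix B: Proofs of Section 4

### B.1. Normal approximations

Let $\Gamma_i$ be the partial sums of i.i.d. standard exponential variables. Put $S_i=i-\Gamma_i$ and $\xi_i=i-\nu U_{i:n}$. The Markov chain $(\xi_i)$ is distributed as $(S_i)$ conditioned on $S_\nu=0$. By Stirling's formula, the density of $S_j$ satisfies
$$g_j(x)=\frac1{\sqrt{2\pi j}}\exp\Big\{-\frac{x^2}{2j}+O\Big(\frac{1+|x|}j+\frac{|x|^3}{j^2}\Big)\Big\},\qquad|x|\le j/2.\tag{B.1}$$
The density of $\xi_i$ is $g_i(x)g_{\nu-i}(-x)/g_\nu(0)$. Hence, uniformly over non-extreme $i$ and $|y|\le3z$,
$$b_i(t)\sim\phi(y)/\sigma_i,\qquad F_i(t)\sim\bar\Phi(y)\qquad\text{for }t=(i-y\sigma_i)/\nu.\tag{B.2}$$
The first relation uses $b_i(t)=tF_i'(t)/i$. For the second, integrate the density of $\xi_i/\sigma_i$ over $[y,6z]$. The remainder is negligible by log-concavity.

If $\Pi_k$ is Poisson with mean $k\ge1$, direct calculation and Stirling's formula give
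$$\mathbb E(k-\Pi_k)_+=\mathbb E(S_k)_+=\mathbb E(-S_k)_+=k\gamma_k,\qquad\frac1{3\sqrt k}\le\gamma_k\le\frac1{\sqrt k}.\tag{B.3}$$

**Proof of Lemma 4.1.** For equal local levels, (R1) holds because $z^8\bar\Phi(z)\to0$, and (R2) follows from (B.2).

For HC, put $v=\sqrt{nc_i(1-c_i)}$. The defining equation gives $v^2=\sigma_i^2+O(zv+1)$, so $v=\sigma_i+O(z)$ and $i-\nu c_i=z\sigma_i+O(z^2)$. This implies (R2). Chebyshev's inequality gives $F_i(c_i)\le z^{-2}$, and Chernoff's bound gives
$$F_i(c_i)\le\exp\Big\{-\frac{(i-nc_i)^2}{2i(1-c_i)}\Big\}\le\max\{e^{-z^2/4},e^{-i/8}\}.$$
The two cases are $nc_i\ge i/2$ and $nc_i<i/2$. The sum in (R1) is thus at most $2z^8e^{-z^2/4}+\sum_i\min\{z^{-2},e^{-i/8}\}\to0$. $\square$

### B.2. The tails and the upper bound

For regular tests put $m=\lfloor\max\{z^8,n\phi(z)^3\}\rfloor$. Then $m/n=o(z^{-2})$ and $\log(n/m)=O(z^2)$. Write
$$\omega=1-e^{-\kappa z\phi(z)(\log n)/2},\qquad\Lambda=\kappa\pi\gamma_k\sqrt n\,\phi(z).$$

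**Lemma B.1.** *For an i.i.d. uniform sample, the probability of a rejection among the first $m$ ranks is $\omega+o(1)$. The same holds for the last $m$ ranks.*

**Proof.** We use the Darling–Erdős theorem [4]. For a random walk with centred steps of variance one and finite third absolute moment, and $u=\log\log m$, it states that
$$\mathbb P\Big(\sqrt{2u}\,\max_{i\le m}\frac{S_i}{\sqrt i}\le2u+\frac12\log\frac u{4\pi}+t\Big)\to e^{-e^{-t}}.$$
With $|S_i|$ in place of $S_i$, the limit is $e^{-2e^{-t}}$. By monotonicity, the probability that the respective maximum exceeds $z+o(1/z)$ is
$$1-e^{-\kappa z\phi(z)(\log m)/2}+o(1)=\omega+o(1).$$

The ranks $i\le z^8$ are negligible for the test by (R1), and for the walk by the Hájek–Rényi inequality. With $U_{i:n}=\Gamma_i/\Gamma_\nu$ we have, uniformly in $i\le m$,
$$(\xi_i-S_i)/\sqrt i=O_P(\sqrt{m/n})=o_P(1/z),\qquad\sigma_i=\sqrt i\,(1+o(z^{-2})).$$
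The first claim now follows from (R2). The second follows by reflection, using the walk $-S_i$. $\square$

**Lemma B.2.** *Uniformly on $\mathcal P_k$, the probability of a rejection at a rank in $J=\{m+1,\ldots,n-m\}$ is at most $(1+o(1))\Lambda+o(1)$.*

**Proof.** By reflection it suffices to take $\kappa=1$. Choose $z'=z+o(1/z)$ such that $a_i=(i-z'\sigma_i)/\nu\ge c_i$ on $J$. Concavity of $\sigma_i$ gives
$$a_{i+l}-a_i\ge l\,(1-z'/(2\sigma_i))/\nu>0 .$$
Decompose according to the largest $i\in J$ with $X_{i:n}\le a_i$. The term $i=n-m$ is $o(1)$. For $k=0$, every other term is at most $b_i(a_i)$.

For $k\ge1$, put $r=\min\{k,n-m-i\}$. The term is at most
$$\mathbb P(U_{i:n}\le a_i,\ U_{i+l:n}>a_{i+l}\text{ for }1\le l\le r)=b_i(a_i)\,q_i,$$
where $q_i$ is the conditional probability given exactly $i$ points in $[0,a_i]$. Rescale the other $n-i$ points to $[0,1]$ and put
$$\delta=\frac{1-z'/(2\sigma_i)}{\nu(1-a_i)}.$$
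Then $1-O(z/\sigma_i)\le(n-i)\delta\le1$. The event requires fewer than $l$ points in $[0,l\delta]$ for all $l\le r$.

Takács' ballot theorem [16] states that, for $r$ exchangeable nonnegative integer variables with sum $Z$, the $l$th partial sum is below $l$ for all $l\le r$ with conditional probability $(1-Z/r)_+$. Here $Z$ is binomial with parameters $n-i$ and $r\delta$. It is dominated in convex order by a Poisson variable with the same mean. By (B.3),
$$q_i\le\gamma_r+1-(n-i)\delta\le\gamma_k+(n-m-i)^{-1/2}+O(z/\sigma_i).$$

Now use $b_i(a_i)\sim\phi(z)/\sigma_i$ and $\sum_J\sigma_i^{-1}\sim\pi\sqrt n$. The sums of $\sigma_i^{-2}$ and of $\sigma_i^{-1}(n-m-i)^{-1/2}$ over $m<i<n-m$ are $O(\log(n/m))=O(z^2)$. The error terms therefore contribute $O(z^3\phi(z))=o(1)$. $\square$

### B.3. Lower bounds for cuts

Throughout this subsection, $1\le k=o(n)$. We write the blocks of Theorem 2.3 in the coordinates $\xi_i$ and fix a sequence of cuts with $C(A)\le\theta<1$. Let $I_i$ be the indicator of $(\xi_i,\ldots,\xi_{i+k-1})\in A_i$. Every exit is preceded by an entry, so
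$$\mathbb P(I_i=1)\le\theta,\qquad\sum_i\mathbb P(I_i\ne I_{i+1})\le2.\tag{B.4}$$

The idea is to evaluate the cut along sequences with $k$-periodic increments. Within one block these look like the random walk, but over longer ranges they move at constant speed.

Let $\mathbb Q$ be the $\sigma$-finite measure on sequences $(x_i)_{i\in\mathbb Z}$ under which $x_0$ has Lebesgue measure, the first $k$ increments are independent copies of $S_1$, and the increments are $k$-periodic. The displacement $V=x_{i+k}-x_i$ does not depend on $i$. By translation invariance and exchangeability, every block $(x_i,\ldots,x_{i+k})$ has the measure of $x+(0,S_1,\ldots,S_k)$ with $x$ Lebesgue. Hence, for $h\ge0$,
$$\mathbb E\,h(\xi_i,\ldots,\xi_{i+k})=\int h(x_i,\ldots,x_{i+k})\,\rho_i\,d\mathbb Q,\qquad\rho_i=\frac{g_i(x_i)\,g_{\nu-i-k}(-x_{i+k})}{g_\nu(0)}.\tag{B.5}$$
We also regard $I_i$ as a function of the sequence $x$.

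For fixed $R$, call $x$ *tame* if $|x_i-x_l|\le R\sqrt k$ whenever $|i-l|\le k$. This holds if $\max_{l\le k}|x_l-x_0|\le R\sqrt k/3$. By Kolmogorov's inequality, the increments fail to be tame with probability at most $9/R^2$. For tame sequences, (B.1) gives
$$\rho_i\sim\phi(x_i/\sigma_i)/\sigma_i,\tag{B.6}$$
uniformly for $i/n$ bounded away from $0$ and $1$ and $|x_i|\le y_n\sqrt n$, provided that $y_n\ge1$ and $y_n^3\sqrt{k/n}\to0$.

Finally, put
$$T=k\big\lceil\sqrt{n/k}\,\big\rceil=o(n),\qquad\tau=T/\sqrt k\sim\sqrt n,\qquad\Delta_j=\sum_{j-T\le i<j+T}\mathbb P(I_i\ne I_{i+1}).$$
By (B.4), the sum of $\Delta_j$ over multiples of $T$ is at most $4$. In particular, every interval of ranks with length proportional to $n$ contains a rank $j$ with $\Delta_j\to0$.

**Lemma B.3.** *If $j/n$ is bounded away from $0$ and $1$ and $\Delta_j\to0$, then $\mathbb P(I_j=1)\to0$.*

**Proof.** Given $\xi_j$, the indicators $I_{j-k+1}$ and $I_j$ are independent. They differ with conditional probability at least $\min\{q,1-q\}$, where $q=\mathbb P(I_j=1\mid\xi_j)$. Thresholding $q$ at $1/2$, and arguing likewise at $j+T$, gives sets $K,K'\subseteq\mathbb R$ with
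$$\mathbb P\big(I_j\ne1_K(\xi_j/\tau)\big)\le\Delta_j,\qquad\mathbb P\big(I_{j+T}\ne1_{K'}(\xi_{j+T}/\tau)\big)\le\Delta_j.$$

Consider tame sequences with $|x_j|\le R\tau$. For $j\le i\le j+T$ they satisfy $|x_i|\le2R\tau$, so $\rho_i\ge c_R/\sqrt n$ for some $c_R>0$ by (B.6). If $1_K(x_j/\tau)\ne1_{K'}(x_{j+T}/\tau)$, then one of the two approximations fails or $I_i\ne I_{i+1}$ for some $j\le i<j+T$. Each of these events involves one block only. By (B.5), their union has $\mathbb Q$-measure at most $3\Delta_j\sqrt n/c_R=o(\tau)$ among the sequences considered.

Since $x_{j+T}/\tau=x_j/\tau+V/\sqrt k$, we obtain for $M\le R$
$$\int_{-M}^M\mathbb P\big(1_K(y)\ne1_{K'}(y+S_k/\sqrt k)\big)\,dy\le o(1)+18M/R^2.$$
As $R$ is arbitrary, the integral tends to zero for every $M$.

By (B.1), the density of $S_k/\sqrt k$ is bounded below on $[-1/2,1/2]$, uniformly in $k$. Pass to a subsequence along which $1_K\to f$ and $1_{K'}\to f'$ weakly-$*$ in $L^\infty(\mathbb R)$. Their tensor products also converge weakly-$*$. Therefore
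$$f(y)(1-f'(y'))+(1-f(y))f'(y')=0\qquad\text{for almost all }|y-y'|<1/2.$$
Thus $f(y)=f'(y')\in\{0,1\}$ for almost all such pairs, and $f$ is almost everywhere equal to one constant, $0$ or $1$. The laws of $\xi_j/\tau$ are tight and have locally uniformly bounded densities. Hence $\mathbb P(I_j=1)$ tends to this constant. The value $1$ is excluded by (B.4). $\square$

**Lemma B.4.** *Let the tests be regular, let $\Lambda$ be bounded away from zero, and fix $0<\varepsilon<1/2$. Then*
$$\sum_{\varepsilon n\le i<(1-\varepsilon/2)n}\mathbb P(I_i=0,\,I_{i+1}=1)\ge(1-o(1))\,\frac\Lambda\pi\int_\varepsilon^{1-\varepsilon}\frac{dt}{\sqrt{t(1-t)}} .$$

**Proof.** By (B.3), $\sqrt{k/n}=O(\phi(z))$. Hence (B.6) applies for $|x_i|=O(z\sqrt n)$, and $zT=o(n)$.

Let $G$ be the set of multiples $j$ of $T$ in $[\varepsilon n,(1-\varepsilon)n]$ with $\Delta_j\le1/z$. At most $4z$ multiples are excluded, so
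$$\sum_{j\in G}\frac T{\sigma_j}\sim\sqrt n\int_\varepsilon^{1-\varepsilon}\frac{dt}{\sqrt{t(1-t)}}.\tag{B.7}$$
Moreover, $\max_{j\in G}\mathbb P(I_j=1)\to0$ by Lemma B.3.

Fix $R>12$ and put
$$O_j=\{x\text{ tame}:\ V\ge\sqrt k/R,\ \ 0\le x_j<VT/k\},\qquad j\in G.$$
These sets are disjoint, because $x_{j+T}=x_j+VT/k$. By (B.3) and the Cauchy–Schwarz inequality,
$$\mathbb Q(O_j)\ge\frac Tk\Big(k\gamma_k-\frac{3\sqrt k}R-\frac{\sqrt k}R\Big)\ge T\gamma_k\Big(1-\frac{12}R\Big).$$
On $O_j$ we have $\rho_j\ge c_R/\sqrt n$. So the part of $O_j$ with $I_j=1$ has measure $o(\sqrt n)=o(T\gamma_k)$, uniformly in $j$.

Take $x\in O_j$ with $I_j=0$, and let $i\ge j$ be the first index with $I_{i+1}=1$. Since $x_{j+lk}\ge l\sqrt k/R$, the sequence reaches the rejection region within $O(zT)=o(n)$ steps. Thus $i<(1-\varepsilon/2)n$ and $\sigma_i\sim\sigma_j$. Tameness and $I_i=0$ give
$$-R\sqrt k\le x_i\le(z+o(1/z))\sigma_i .$$
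By (B.6), $\rho_i\ge(1-o(1))\phi(z)/\sigma_j$ at this entry.

Apply (B.5) to each entry probability and integrate over the disjoint sets $O_j$. They contribute at least
$$(1-o(1))\Big(1-\frac{12}R\Big)\gamma_k\,\phi(z)\sum_{j\in G}\frac T{\sigma_j}.$$
If $\kappa=2$, the tame sequences with $V\le-\sqrt k/R$ and $VT/k<x_j\le0$ contribute the same amount at the other boundary, and they are disjoint from those already used. Insert (B.7) and let $R\to\infty$. $\square$

### B.4. Proofs of the theorems and corollaries

**Proof of (4.1).** Passing to subsequences, we may assume that $\Lambda$ converges in $[0,\infty]$, and that either $k=0$ throughout or $k\ge1$ throughout.

*Upper bound.* We may assume that $\Lambda$ is bounded. If $m=\lfloor z^8\rfloor$, the first and last $m$ ranks contribute $o(1)$ by (R1). Otherwise, (B.3) shows that $k+1$ is at least a constant multiple of $n\phi(z)^2$, so eventually $k+1\ge m$. Each end block then has its i.i.d. law. Lemmas B.1 and B.2 give $s_k\le2\omega+\Lambda+o(1)$.

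*Lower bound for $k\ge1$.* By Theorem 2.3, it suffices to consider cuts with $C(A)\le\theta<1$. By Lemma B.3, there is a rank $j^*\in[(1-\varepsilon/2)n,(1-\varepsilon/4)n]$ with $\mathbb P(I_{j^*}=1)\to0$. We bound the entries in three disjoint ranges.

* A rejection among the first $m$ ranks forces an entry at an index at most $m$. By Lemma B.1, these entries cost at least $\omega-o(1)$.
* A rejection among the last $m$ ranks forces an entry after $j^*$, unless $I_{j^*}=1$. These entries also cost at least $\omega-o(1)$.
* If $\Lambda\not\to0$, Lemma B.4 bounds the entries in between.

Thus such cuts can exist only if $\Lambda$ is bounded. Letting $\varepsilon\to0$ gives $C(A)\ge2\omega+\Lambda-o(1)$.

*Lower bound for $k=0$.* Let $a$ attain $B^*(c)$, and suppose that $B^*(c)\le\theta<1$. By (A.1), $F_i(a_i)\le\theta$. By (B.2) and (R2), eventually
$$-z/2\le(i-\nu a_i)/\sigma_i\le z+o(1/z)$$
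at all non-extreme ranks. Summing (B.2) gives $B^*(c)\ge(1-o(1))\pi\sqrt n\,\phi(z)$. The same holds for $\tilde B^*$ when $\kappa=2$. Theorem 2.2 completes the proof, since for $k=0$ boundedness of $\Lambda$ implies $\omega\to0$. $\square$

**Proof of (4.2).** We use the partition form of Theorem 2.1. For an interval $[j,i]$ of non-extreme ranks, put $x=(i-j+1)/\sigma_j$. If $x\le3z$, then $\sigma_l/\sigma_j=1+o(z^{-2})$ on the interval. By (R2) and (B.2), uniformly,
$$F_j(c_i)\sim\bar\Phi(z-x),\qquad x\sim\sum_{l=j}^i\sigma_l^{-1}.\tag{B.8}$$

For the upper bound, use singletons at the extreme ranks and intervals of length $\lceil\sigma_j/z\rceil$ elsewhere. On these intervals $x\sim1/z$, so each costs $(1+o(1))e\phi(z)x$. The extreme ranks and one incomplete interval cost $o(1)$. Hence $D_n\le(1+o(1))e\pi\sqrt n\,\phi(z)+o(1)$.

For the lower bound, take any partition and delete the extreme ranks. Shrinking an interval does not increase its cost. If some interval has $x>3z$, shrink it to $x\sim2z$. It then costs $1-o(1)$ by (B.8).

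Otherwise we use $\bar\Phi(z-x)\ge\bar\Phi(z)e^{zx-x^2/2}$. For $x\le z^{-1/2}$, the inequality $e^{zx}\ge ezx$ yields
$$\bar\Phi(z-x)\ge(1-o(1))\,e\phi(z)\,x .$$
The same bound holds for $z^{-1/2}<x\le3z$, since there $\bar\Phi(z-x)\ge\bar\Phi(z)e^{\sqrt z-1}$. Summing over the intervals and using (B.8) completes the proof. $\square$

**Proof of Corollaries 4.1 and 4.2.** Under either calibration in Corollary 4.1, $z^2\sim\log(n/(k+1))$ and $\Lambda\to\alpha$. For equal local levels, use $\kappa\phi(z)\sim z\alpha_n^{\rm loc}$. Moreover,
$$z\phi(z)\log n=O\Big(\sqrt{\tfrac{k+1}n\log\tfrac n{k+1}}\ \log n\Big)\to0 .$$
Hence $s_k\to\alpha$. The converse follows by comparing with the calibrations for $\alpha\pm\varepsilon$, since the size is monotone in the critical values. The argument for $s_\le$ is the same.

Under (4.3), $\omega\to1-\sqrt{1-\alpha}$ and $z\sim\sqrt{2\log\log n}$. If $k$ is bounded, then $\Lambda\to\infty$. If $k\to\infty$, then $\gamma_k\sim(2\pi k)^{-1/2}$, so $\Lambda\to\frac12\sqrt{\pi/\beta}\,\log(1/(1-\alpha))$. $\square$

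**Proof of Theorem 4.2.** Since $s_0\ge s_1$, we may assume $k\ge1$. If $s_k\not\to1$, Theorem 2.3 provides cuts with $C(A)\le\theta<1$ along a subsequence. The middle third of the given interval contains a rank $j$ with $\Delta_j\to0$, so $\mathbb P(I_j=1)\to0$ by Lemma B.3. But $\mathbb P(I_j=1)$ is at least the local level at $j$, a contradiction. $\square$
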